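# Almost Sure Death of Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional neural networks with zero-padding (eDCNNs) are universally consistent when the depth grows suitably and the empirical risk is minimized globally. We ask whether such a network is still alive when its parameters are drawn at random. Its width grows linearly and every neuron has its own threshold, so without weight sharing a dead layer would be exponentially unlikely. We prove that a dead layer nevertheless appears almost surely as soon as the filters can amplify a constant signal. This condition is sharp, and the usual scalings satisfy it. For inputs of length $d$, the first dead layer has depth $\exp(\Theta(\sqrt{\log d}))$. The network becomes a constant function much earlier, at depth $(\gamma^{-1}+o(1))\log d$ for a constant $\gamma$. Consequently, gradient training from such a start is inconsistent for every nonconstant regression function.

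## I. Introduction

Building on the approximation theorem of Zhou [14], Lin, Wang, Wang and Zhou [9] proved that truncated empirical risk minimizers over eDCNNs are strongly universally consistent if the depth tends to infinity slowly enough. In computations, the minimizer is replaced by the output of a gradient method, usually started at random. The first obstacle for such a method is a *dead* layer, in which no input activates any neuron. No gradient passes through a dead layer, so it stays dead.

Fix a filter length $s\ge1$ and a number of channels $K\ge1$, and let $\sigma(t)=\max\{0,t\}$. Given an input $h_0=x\in(\mathbb R^K)^d$, the eDCNN computes
$$
z_k(j)=\sum_{i=0}^s w_k(i)h_{k-1}(j-i)+b_k(j),\qquad h_k(j)=\sigma(z_k(j)),\qquad 1\le j\le d+ks, \tag{1}
$$
with $h_k(j)=0$ at all other positions. The entries of the $K\times K$ matrices $w_k(i)$ are the *taps*, and those of the vectors $b_k(j)$ are the *thresholds*. At depth $L$, the output is a linear functional of $h_L$. A neuron is a pair $u=(j,\nu)$ of a position and a channel. It has $F=K(s+1)$ parents, padded zeros included. The case $K=1$ is the hypothesis space of [9].

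Dead layers are understood in two neighboring models. A symmetrically initialized fully connected layer of $N$ neurons is dead with probability at most $2^{-N}$. Networks of bounded width die, but width of order $\log L$ protects a network of depth $L$ [10], [11], [12]. The resulting failure of stochastic gradient descent on deep narrow networks was proved in [1], and a different cause of inconsistency for shallow networks was found in [7]. Convolutional networks with one threshold per channel are treated in [12, Sec. 8.1]. They die at a geometric rate, because a layer has boundedly many parameters and all of them may be negative.

Neither argument decides the fate of (1). The first needs independent neurons, whereas a convolutional layer shares its filter. The second gives an event of probability less than $2^{-K(d+ks)}$ in layer $k$, which is summable. Both suggest that the expanding width keeps an eDCNN alive.

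We show that it does not. After $r$ consecutive positive, amplifying filters, a neuron can be small only if the thresholds in a whole triangle behind it are atypical. That has probability $e^{-cr^2}$, while the run of filters has probability $e^{-Cr}$. A run of length $C\sqrt{\log N}$ followed by a negative filter therefore extinguishes $N$ neurons. It follows that survival to depth $L$ requires width $\exp(\Theta(\log^2L))$, in place of the logarithmic width that suffices without weight sharing.

Rare time intervals play a similar role in the temporal Griffiths phases of statistical physics [13]. Our comparison process is an amplified version of the harness process with a wall [2].

## II. Death and Inconsistency of eDCNNs

All taps are copies of a random variable $W$, all thresholds are copies of a random variable $B$, and all are independent. We assume that:

- $W$ and $B$ have symmetric densities;
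- $\mathbf E|W|<\infty$, and $\mathbf Ee^{\theta|B|}<\infty$ for some $\theta>0$;
- the density of $B$ is bounded away from zero near the origin.

Centered Gaussian and uniform laws qualify. The *gain* of the initialization is
$$
G=F\cdot\operatorname{ess\,sup}|W|\in(0,\infty].
$$
It is the largest factor by which a filter can multiply a constant signal.

An *$R$-perturbation* changes each tap and each threshold by at most $R$. Call $R\ge0$ *admissible* if there is $g>1$ with
$$
\mathbf P\{W>g/F+R\}>0\qquad\text{and}\qquad (g-1)\,\mathbf E(B-R)^+>R. \tag{2}
$$
If $G>1$, every sufficiently small $R$ is admissible. If $W$ and $B$ are unbounded, every $R$ is admissible. Below, the positive constants $c,C,d_0$ depend only on $s,K,R$ and the two laws.

**Definition 1.** Layer $k$ is *dead* if $z_k(u)<0$ for all its neurons $u$ and all inputs. It is *constant* if $h_k$ does not depend on the input. Let $\tau_R$ be the first layer that is dead under every $R$-perturbation, and $\kappa_R$ the first that is constant under every $R$-perturbation. Either is $\infty$ if no such layer exists. Put $\tau=\tau_0$ and $\kappa=\kappa_0$.

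The first theorem decides whether and when the network dies.

**Theorem 1.** *(a) Let $G>1$ and let $R$ be admissible. For all $d,L\ge1$,*
$$
\mathbf P\{\tau_R>L\}\le\exp\Big(1-Le^{-C\sqrt{\log(d+L)}}\Big), \tag{3}
$$
*and for all $d\ge d_0$ and $L\ge1$,*
$$
\mathbf P\{\tau>L\}\ge\Big(1-\frac1d\Big)\exp\Big(-Le^{-c\sqrt{\log(d+L)}}\Big). \tag{4}
$$
*In particular, $\tau<\infty$ almost surely for every $d$. With probability tending to one as $d\to\infty$,*
$$
e^{(c/2)\sqrt{\log d}}\le\tau\le e^{2C\sqrt{\log d}}.
$$

*(b) If $G\le1$, then $\mathbf P\{\tau<\infty\}\le C/d$. For every $d$, there are almost surely only finitely many dead layers.*

Since Definition 1 quantifies over all inputs, (3) applies to every input domain. The survival statements (4) and (b) are witnessed by the single input $x=0$.

In a random fully connected network, constancy is almost surely caused by a dead layer [11]. In an eDCNN, the two events occur on different scales.

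**Theorem 2.** *Let $G>1$. There is $\gamma\in(0,\infty)$, depending only on $s$, $K$ and the two laws, such that*
$$
\frac{\kappa}{\log d}\to\frac1\gamma\qquad\text{in probability as }d\to\infty.
$$
*Moreover, $\mathbf P\{\kappa_R>L\}\le Cde^{-cL}$ for every admissible $R$ and all $d,L\ge1$.*

Thus, over a long range of depths, every layer has active neurons although the output has lost all dependence on the input.

Now let $m$ samples be drawn from a distribution $\rho$ with $\mathbf Ey^2<\infty$. Write $\mathcal E(f)=\mathbf E(f(x)-y)^2$, let $f_\rho$ be the regression function, and let $\pi_M$ denote truncation to $[-M,M]$.

By a *gradient method* we mean an iteration with two properties. At each step, it differentiates a function of finitely many network outputs. It leaves a parameter unchanged as long as all partial derivatives computed for that parameter have been zero. Gradient descent, its stochastic and momentum variants, and Adam are of this kind when used without weight decay. The loss, step sizes, batches and stopping rule are arbitrary.

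**Theorem 3.** *Let $G>1$, let $R$ be admissible, and let $L_m\to\infty$. Draw a random eDCNN of depth $L_m$, apply any $R$-perturbation, possibly depending on the data, and run a gradient method to obtain $f_m$. With probability tending to one, $f_m$ is constant, and hence*
$$
\mathcal E(\pi_Mf_m)-\mathcal E(f_\rho)\ge\operatorname{Var}f_\rho(x)\qquad\text{for every }M.
$$
*If $L_m\ge m^\alpha$ for some $\alpha>0$, then almost surely $f_m$ is constant for all large $m$. This remains true for input lengths $d_m$ with $\log d_m=o(\log^2m)$.*

The proofs are in the Appendix. Every depth sequence allowed in [9, Theorem 1] tends to infinity. Along each of them, global minimization is consistent for all regression functions, while the training in Theorem 3 is consistent for no nonconstant one.

These statements are asymptotic in the depth, and our constants deteriorate quickly with $s$ and $K$. They do not conflict with the experiments of [9], which use at most ten layers. We do not determine $\gamma$ or the best constants in (3) and (4).

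## III. Examples

### A. Common initializations

Let $W$ be uniform on $[-a/\sqrt F,a/\sqrt F]$ with $a\ge1$, which includes the scaling $a=\sqrt6$ of [5]. Then $G=a\sqrt F>1$. More generally, $G>1$ whenever $\operatorname{Var}W>F^{-2}$.

If $W$ and $B$ are Gaussian, with any positive variances, every $R$ is admissible. Theorem 3 then also covers Gaussian parameters with arbitrary bounded means. Neither centering the thresholds at a positive value nor centering the filters at the identity prevents death.

### B. Two ways to avoid a dead layer

Keep the connections and laws in (1), but draw the taps independently at each position. For a fixed input and given the earlier layers, the preactivations in layer $k$ are then independent and symmetric. Hence
$$
\mathbf P\{\tau<\infty\}\le\sum_{k\ge1}2^{-K(d+ks)}\le2^{-Kd}.
$$
Weight sharing alone raises this probability to one.

Alternatively, take $G\le1$. In each layer, the largest $\ell^1$ norm of a neuron's taps is then almost surely less than one. The product of these i.i.d. numbers bounds the Lipschitz constant of $h_L$ in the maximum norm. So the initializations that escape Theorem 1(a) attenuate the input exponentially in $L$.

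## Appendix: Proofs of Theorems 1–3

The argument has three parts: contact estimates for a comparison process, dead layers, and constant layers. Call a layer *negative* if all its $KF$ taps are negative. Layers are negative independently, each with probability $\omega=2^{-KF}$.

### 1) Contact estimates

Extend the thresholds to an i.i.d. family over all positions $j\in\mathbb Z$. Let $Av(u)$ be the average of $v$ over the $F$ parents of $u$. For $g\ge1$ and $R\ge0$, define
$$
Y_0=0,\qquad Y_t=\sigma(gAY_{t-1}+b_t-R),\qquad q_t=\mathbf P\{Y_t(u)=0\}.
$$
We use the following facts.

- The law of $Y_t(u)$ does not depend on $u$.
- The update is monotone, so restarting from zero at a later time gives a smaller process. In particular, $\mathbf EY_t\ge\mathbf EY_{t-1}$.
- $Y_t(j,\nu)$ depends only on the thresholds at positions $j-s(t-1),\dots,j$ in layers $1,\dots,t$. There are at most $Kst^2$ of them.

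Since $b_t(u)$ is symmetric, has a density and is independent of $Y_{t-1}$, we also have
$$
\mathbf P\{b_t(u)+R-gAY_{t-1}(u)\ge0\}=\mathbf P\{b_t(u)+R-gAY_{t-1}(u)>0\}=q_t. \tag{5}
$$

**Lemma 1.** *If $g>1$ and $(g-1)\mathbf E(B-R)^+>R$, then $q_r\le Ce^{-cr^2}$ for all $r\ge1$, with constants that may also depend on $g$.*

*Proof.* We show that contact with zero bounds the total mass of $Y$ on a triangle, and then that this bound is unlikely to hold.

Iterating $Y_t\ge gAY_{t-1}-|b_t|-R$ gives, for $t\ge\ell$,
$$
Y_t+\xi_t\ge g^\ell A^\ell Y_{t-\ell},\qquad \xi_t:=\sum_{i=0}^{\ell-1}g^iA^i(|b_{t-i}|+R).
$$
Let $a_\ell$ be the law of a sum of $\ell$ independent uniform variables on $\{0,\dots,s\}$. Some $i_0$ satisfies $a_{\ell-1}(i_0)\ge1/(s\ell)$. Both $a_\ell(i_0)$ and $a_\ell(i_0+1)$ are then at least $1/(s(s+1)\ell)$.

Fix $\ell$ with $g^\ell\ge2Ks(s+1)\ell$. From now on, we look only at the first channel and omit it from the notation. The entry of $A^\ell$ at displacement $i$ is $a_\ell(i)/K$, and $Y\ge0$. Therefore
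$$
Y_t(j)+\xi_t(j)\ge2Y_{t-\ell}(j-i_0)+2Y_{t-\ell}(j-i_0-1). \tag{6}
$$

It suffices to treat large $r$. For $0\le v\le V:=\lfloor r/(2\ell)\rfloor$, put
$$
\Delta_v=\{(r-v\ell,\,-vi_0-i):0\le i\le v\},\qquad \Delta=\bigcup_{v=0}^V\Delta_v .
$$
All times in $\Delta$ are at least $r/2$, and $|\Delta|\ge r^2/(8\ell^2)$. Let $S_v$ and $\Xi_v$ be the sums of $Y$ and $\xi$ over $\Delta_v$. Summing (6) over $\Delta_v$ gives $S_v+\Xi_v\ge2S_{v+1}$ for $v<V$. If $Y_r(0)=0$, then $S_0=0$, and summing over $v$ yields
$$
\sum_{(t,j)\in\Delta}Y_t(j)\le\sum_{(t,j)\in\Delta}\xi_t(j). \tag{7}
$$

On the other hand, $\mathbf EY_t\ge g\,\mathbf EY_{t-1}-R$ and $\mathbf EY_1>R/(g-1)$. Hence $\mathbf EY_t\to\infty$. Fix $t_0\ge\ell$ such that $\mathbf EY_{t_0}$ exceeds the common mean of the $\xi_t(j)$, and let $r\ge2t_0$.

Let $Y'_t\le Y_t$ be the value at time $t$ of the process restarted from zero at time $t-t_0$. Set
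$$
Z(t,j)=\xi_t(j)-Y'_t(j).
$$
These variables have a common law with negative mean. Also $Z\le\xi$, and $\xi$ has an exponential moment. Thus $\mathbf Ee^{\eta Z}<1$ for some $\eta>0$.

Split $\Delta$ into $J=(st_0+1)^2$ classes according to the residues of $t$ and $j$ modulo $st_0+1$. Within a class, the variables $Z(t,j)$ use disjoint sets of thresholds, so they are independent. This grouping device goes back to Hoeffding [6]. By (7) and the inequalities of Markov and Hölder,
$$
q_r\le\mathbf E\exp\Big(\frac\eta J\sum_\Delta Z\Big)\le\big(\mathbf Ee^{\eta Z}\big)^{|\Delta|/J}\le e^{-cr^2}.\qquad\blacksquare
$$

Without amplification, the contact probability decays at most polynomially.

**Lemma 2.** *If $g=1$ and $R=0$, then $q_r\ge cr^{-4}$ for all $r\ge1$.*

*Proof.* Put $N=Ksr^2$ and $\varepsilon=N^{-1/2}$. Under a new law $\widetilde{\mathbf P}$, let the thresholds be i.i.d. with density $1-\varepsilon\operatorname{sgn}b$ relative to the law of $B$. Their mean is now $-\varepsilon\mathbf E|B|$, and their second moment is unchanged.

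The mean of $Y_t$ is still nondecreasing. Writing $\sigma(z)=z+z^-$, we get
$$
0\le\widetilde{\mathbf E}Y_r-\widetilde{\mathbf E}Y_{r-1}=-\varepsilon\mathbf E|B|+\widetilde{\mathbf E}(AY_{r-1}+b_r)^- .
$$
Since $(AY_{r-1}+b_r)^-\le|b_r|\mathbf 1_{\{Y_r=0\}}$, the Cauchy–Schwarz inequality gives
$$
\widetilde{\mathbf P}\{Y_r(u)=0\}\ge\frac{(\mathbf E|B|)^2}{N\,\mathbf EB^2}.
$$
This event involves at most $N$ thresholds. Their likelihood ratio has second moment at most $(1+\varepsilon^2)^N\le e$ under $\mathbf P$. By Cauchy–Schwarz again, the left side is at most $(eq_r)^{1/2}$. Hence $q_r\ge cN^{-2}$. ∎

### 2) Dead layers

**Lemma 3.** *Let $R$ be admissible and $N\ge2$. For each $k\le L$, let $U_k$ be a deterministic set of at most $N$ neurons of layer $k$. With probability at least*
$$
1-\exp\big(1-Le^{-C\sqrt{\log N}}\big),
$$
*there is $k\le L$ such that $z_k<0$ on $U_k$ for all inputs and all $R$-perturbations.*

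*Proof.* Take $g$ from (2). By Lemma 1, there is an integer $1\le r\le C\sqrt{\log N}$ with $Nq_r\le1/2$. Select $\lfloor L/(r+1)\rfloor$ disjoint blocks of $r+1$ consecutive hidden layers.

Consider a block $k-r,\dots,k$. Start $Y$ from zero at layer $k-r$, so that $Y_t$ uses the thresholds of layer $k-r+t$. Call a neuron of layer $k$ *inner* if its position satisfies $sr<j\le d+(k-r)s$. No ancestor of an inner neuron within the block is a padded zero. At most $2Ksr$ neurons are not inner.

Say that the block *succeeds* if the unperturbed parameters satisfy the following conditions.

1. All taps of layers $k-r+1,\dots,k-1$ exceed $g/F+R$, and all taps of layer $k$ are below $-g/F-R$.
2. $b_k(u)+R-gAY_{r-1}(u)<0$ for every inner $u\in U_k$.
3. $b_k(u)<-R$ for every other $u\in U_k$.

The three conditions involve disjoint sets of parameters. By (2) and symmetry, the first and third have probability at least $e^{-Cr}$. By (5), the second has probability at least $1-Nq_r\ge1/2$. So blocks succeed independently, each with probability at least $e^{-Cr}$.

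Take a successful block, any input and any $R$-perturbation. We have $h_{k-r}\ge0$. By condition 1 and induction, $h_{k-r+t}\ge Y_t$ on the ancestors of inner neurons, for $0\le t<r$. Consequently, for inner $u\in U_k$,
$$
z_k(u)\le b_k(u)+R-gAY_{r-1}(u)<0 .
$$
For the other $u\in U_k$, we have $z_k(u)\le b_k(u)+R<0$, because the perturbed taps of layer $k$ are negative.

Finally, the probability that no block succeeds is at most
$$
\exp\Big(-\Big\lfloor\frac L{r+1}\Big\rfloor e^{-Cr}\Big)\le\exp\Big(1-\frac{Le^{-Cr}}{r+1}\Big).
$$
Since $r\le C\sqrt{\log N}$, the lemma follows. ∎

*Proof of Theorem 1.* To get (3), apply Lemma 3 with $U_k$ equal to the whole layer and $N=K(d+sL)$. For the rest of the proof, fix $x=0$. Then $h_k\ge0$ for all $k\ge0$.

To prove (4), put
$$
r_k=\Big\lfloor\sqrt{\log(d+k)/(8Ks)}\Big\rfloor .
$$
Take $d_0$ so large that $(1-\omega)^{r_k}\le1/2$ for all $k$. Define two events.

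- $E_k$: some neuron of layer $k$ has a positive threshold, while all its ancestors in layers $\max\{1,k-r_k\},\dots,k-1$ have negative thresholds.
- $H_k$: either $k\le r_k$, or one of the layers $k-r_k,\dots,k-1$ is negative.

On $E_k\cap H_k$, the ancestors of that neuron vanish in the negative layer, or in the input layer if $k\le r_k$. They continue to vanish up to layer $k-1$. The neuron is therefore active, and layer $k$ is not dead.

For a given neuron, the pattern in $E_k$ prescribes at most $Ks(r_k+1)^2\le\frac12\log(d+k)$ signs. Its probability is at least $(d+k)^{-1/2}$. Patterns at positions spaced $sr_k+1$ apart are independent. For $d_0$ large, this gives
$$
\sum_{k\ge1}\mathbf P(E_k^c)\le\sum_{k\ge1}\exp\Big(-\frac{\sqrt{d+k}}{sr_k+1}\Big)\le\frac1d .
$$

The events $H_k$ are increasing in the independent indicators of negative layers. Harris' inequality [4] states that such events are positively correlated. They are also independent of the thresholds. Hence
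$$
\mathbf P\{\tau>L\}\ge\Big(1-\frac1d\Big)\prod_{k\le L}\big(1-(1-\omega)^{r_k}\big)\ge\Big(1-\frac1d\Big)\exp\Big(-2\sum_{k\le L}(1-\omega)^{r_k}\Big).
$$
Each term with $d+k\ge\sqrt{d+L}$ is at most $Ce^{-c\sqrt{\log(d+L)}}$. Other terms exist only if $L>d$, and then they number at most $\sqrt{d+L}\le2L/\sqrt{d+L}$. After decreasing $c$ and increasing $d_0$, we obtain (4). The remaining claims in (a) follow by substitution in (3) and (4).

For (b), all taps lie in $[-1/F,1/F]$, so
$$
b_i-Ah_{i-1}\le z_i\le b_i+Ah_{i-1}. \tag{8}
$$
Fix $k$, and choose $r=\lceil C\log(d+k)\rceil$ with $(1-\omega)^r\le(d+k)^{-2}$. Let $t$ be the last negative layer before $k$, with $t=0$ if there is none. Except with probability $(d+k)^{-2}$, we have $k-t\le r$. Condition on filters for which this holds.

Start $Y$, with $g=1$ and $R=0$, from zero at layer $t'=\max\{t-1,0\}$. If $t\ge1$, then $h_t\le\sigma(b_t)=Y_1$. If $t=0$, then $h_0=Y_0$. In both cases, the upper bound in (8) gives $h_{k-1}\le Y_{n-1}$, where $n=k-t'\le r+1$. The lower bound in (8) then gives
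$$
z_k\ge b_k-AY_{n-1}.
$$
By (5) and Lemma 2, the right side is positive at a given neuron with probability at least $cr^{-4}$. These events are independent at positions spaced $sr+1$ apart. Thus
$$
\mathbf P\{\text{layer }k\text{ is dead}\}\le(d+k)^{-2}+\exp\big(-c(d+k)r^{-5}\big)\le C(d+k)^{-2}.
$$
Summation over $k$ and the Borel–Cantelli lemma prove (b). ∎

*Proof of Theorem 3.* Suppose that $k=\tau_R\le L_m$, so that layer $k$ is dead when the gradient method starts. At any finite set of inputs, its preactivations remain negative under small changes of the parameters. All partial derivatives with respect to layers $1,\dots,k$ therefore vanish, whatever the later layers are. By induction over the steps, layers $1,\dots,k$ never change, and $f_m$ is constant.

The excess risk of a constant $a$ is $\mathbf E(a-f_\rho(x))^2\ge\operatorname{Var}f_\rho(x)$. By (3), $\mathbf P\{\tau_R>L_m\}\to0$.

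If $L_m\ge m^\alpha$ and $\log d_m=o(\log^2m)$, then $\sqrt{\log(d_m+L_m)}=o(\log L_m)$. The bound (3) is eventually at most $\exp(1-m^{\alpha/2})$, which is summable. The Borel–Cantelli lemma gives the last assertion. ∎

### 3) Constant layers

Lemma 3 gives a subexponential bound, but one that beats every polynomial. The finite-size argument of percolation theory [3] turns it into exponential decay of the dependence on the input.

**Lemma 4.** *Let $R$ be admissible. For every layer $k$ and position $j$, the probability that $h_k(j)$ is nonconstant under some $R$-perturbation is at most $Ce^{-ck}$.*

*Proof.* Fix an integer $\ell$. Call position $j'$ of layer $i\ell$ *open* if, under some $R$-perturbation, $h_{i\ell}(j')$ is a nonconstant function of $h_{(i-1)\ell}$, the latter regarded as a free real vector. This event depends only on the $i$-th block of $\ell$ layers.

That block is itself an eDCNN. Apply Lemma 3 to the neurons at $j'$ and their ancestors, with $N=K(s\ell+1)$. If those in one layer vanish identically, then $j'$ is not open. So every position is open with probability at most
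$$
\exp\big(1-\ell e^{-C\sqrt{\log(K(s\ell+1))}}\big).
$$
Choose $\ell$ such that this is at most $1/(2(s\ell+1))$.

Put $n=\lfloor k/\ell\rfloor$. If a position of layer $i\ell$ is nonconstant in $x$, it is open and has a nonconstant ancestor in layer $(i-1)\ell$. Hence a nonconstant $h_k(j)$ requires a chain of open positions in layers $\ell,2\ell,\dots,n\ell$ leading to $j$. There are at most $(s\ell+1)^n$ chains, and different blocks are independent. The probability is therefore at most $2^{-n}$. ∎

Call position $j$ of layer $k$ *central* if $sk<j\le d$, so that none of its ancestors is a padded zero. Let $p_k=p_k(w)$ be the conditional probability, given the filters $w=(w_1,w_2,\dots)$, that $h_k(j)$ is nonconstant at a central position. It depends neither on $j$ nor on $d>sk$.

**Lemma 5.** *For all $k\ge1$, $\mathbf E\log p_k\ge-Ck$.*

*Proof.* We keep one line of neurons active and switch off its surroundings. Relabel a central position as $0$, and let $o$ be the neuron in the first channel there. Choose $\delta>0$ such that the density of $B$ is at least $c$ on $[-2\delta,2\delta]$. Put $\beta=\mathbf P\{B<-\delta\}>0$.

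For $1\le t\le k$, let $T_t$ be the first negative layer after $t$, and set
$$
n_t=\min\{T_t,k\}-t,\qquad I_t=\{-sn_t,\dots,0\},\qquad \varepsilon_t=\frac{\delta}{1+\|w_{t+1}\|_\infty}.
$$
Here $\|\cdot\|_\infty$ is the largest modulus of a tap. Note that $\mathbf En_t\le1/\omega$.

Take $x=0$ and expose the thresholds layer by layer. In layer $t$, require that $z_t(o)\in(0,\varepsilon_t)$ and that every other neuron over $I_t$ has threshold below $-\delta$. We claim that all these other neurons then have negative preactivations.

For $t=1$, all weighted inputs vanish, so the claim holds. For $t\ge2$, assume it in layer $t-1$ and distinguish three cases.

- At position $0$, all parents lie over $I_{t-1}$, because $n_{t-1}\ge1$. Only $o$ is active among them, so the weighted inputs have modulus at most $\|w_t\|_\infty\varepsilon_{t-1}\le\delta$.
- At a position of $I_t\setminus\{0\}$, if layer $t$ is negative, the weighted inputs are nonpositive.
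- At a position of $I_t\setminus\{0\}$, if layer $t$ is not negative, then $n_{t-1}=n_t+1$. All parents lie over $I_{t-1}\setminus\{0\}$ and vanish.

This proves the claim. It also shows that the requirement at $o$ asks $b_t(o)$ to lie in a subinterval of $[-\delta,2\delta]$ of length $\varepsilon_t$, determined by the filters and the earlier thresholds. So the requirements of layer $t$ have conditional probability at least $c\,\varepsilon_t\beta^{K(sn_t+1)}$.

Suppose that all requirements hold, and change the input at $o$ to a small $\eta\ne0$. The finitely many strict inequalities persist. Thus $h_k(o)$ changes by $\eta\prod_{t\le k}w_t(0)_{11}$, which is almost surely nonzero. It follows that
$$
p_k\ge\prod_{t=1}^kc\,\varepsilon_t\beta^{K(sn_t+1)}.
$$
Take logarithms and expectations, using $\mathbf En_t\le1/\omega$ and $\mathbf E|W|<\infty$. ∎

The next lemma is a subadditivity argument in the spirit of Kingman [8].

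**Lemma 6.** *If $G>1$, then $-k^{-1}\log p_k$ converges in probability to a constant $\gamma\in(0,\infty)$.*

*Proof.* Suppose that a central position of layer $k+\ell$ is nonconstant in $x$. Then it is a nonconstant function of $h_k$, regarded as a free vector, and one of its $s\ell+1$ ancestor positions in layer $k$ is nonconstant in $x$. Given the filters, these two events are independent. Hence
$$
p_{k+\ell}(w)\le(s\ell+1)\,p_k(w)\,p_\ell(w_{k+1},w_{k+2},\dots). \tag{9}
$$
Define
$$
\gamma=\sup_{\ell\ge1}\Big(-\frac1\ell\,\mathbf E\log\big((s\ell+1)p_\ell\big)\Big).
$$
Lemma 4 and Jensen's inequality give $\gamma>0$, and Lemma 5 gives $\gamma<\infty$.

Put $X_k=-k^{-1}\log p_k\ge0$. For each fixed $\ell$, iterate (9) over blocks of length $\ell$. An incomplete last block contributes a factor of at most $s\ell+1$. The strong law of large numbers, followed by the supremum over $\ell$, gives $\liminf X_k\ge\gamma$ almost surely. By bounded convergence, $\mathbf E(\gamma-X_k)^+\to0$.

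The definition of $\gamma$ also gives $\mathbf EX_k\le\gamma+k^{-1}\log(sk+1)$. Therefore
$$
\mathbf E|X_k-\gamma|=\mathbf EX_k-\gamma+2\,\mathbf E(\gamma-X_k)^+\to0.\qquad\blacksquare
$$

*Proof of Theorem 2.* Lemma 4 and a union bound over the $d+sL$ positions give $\mathbf P\{\kappa_R>L\}\le Cde^{-cL}$, after adjusting the constants.

Fix $\varepsilon\in(0,1)$, and first let $k=\lceil(1+\varepsilon)\gamma^{-1}\log d\rceil$. By Lemma 6, $dp_k\to0$ in probability. At most $d$ positions of layer $k$ are central, and at most $2sk$ are not. Applying Lemma 4 to the latter, we obtain
$$
\mathbf P\{\kappa>k\}\le\mathbf E\min\{1,dp_k\}+2sk\,Ce^{-ck}\to0 .
$$

Next let $k=\lfloor(1-\varepsilon)\gamma^{-1}\log d\rfloor$. By Lemma 6, $p_k\ge d^{-1+\varepsilon/2}$ with probability tending to one. The multiples of $sk+1$ up to $d$ are central positions with disjoint sets of ancestors. Given the filters, they are nonconstant independently. Every layer after a constant layer is constant, so
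$$
\mathbf P\{\kappa\le k\}\le\mathbf E\exp\Big(-\Big\lfloor\frac d{sk+1}\Big\rfloor p_k\Big)\to0 .
$$
Since $\varepsilon$ is arbitrary, $\kappa/\log d\to1/\gamma$ in probability. ∎
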